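# Planarity Closes the Computational Gap in Consistent Clustering for Group-wise Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The join-two-together (JTT) method clusters group-wise linear regressions on a graph by comparing two adjacent groups at a time. With $p$ explanatory variables, it needs a non-centrality parameter of order $\sqrt p$. If each cluster contains about $g$ groups, exhaustive search needs only about $\sqrt{p/g}$. This paper shows that the geometry of the graph decides how much of this gain is available in polynomial time. On planar graphs of bounded degree, and more generally under an excluded minor, we give a polynomial-time method that is consistent at $\sqrt{p/g}$, up to an arbitrarily small power of the number of groups. The clusters may have any connected shape, provided that their sizes are comparable and their coefficient vectors are well conditioned. If coefficient vectors are allowed to cancel one another, the method attains $\sqrt p\,g^{-1/3}$, and we prove a matching lower bound for low-degree polynomials. On the three-dimensional lattice, low-degree polynomials cannot improve on the JTT rate by more than logarithmic factors, even for well-conditioned coefficients.

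## 1 Introduction

Consider $m$ independent groups of observations following the model

$$
y_j\sim N_{n_j}(X_j\beta_j,\sigma^2I_{n_j})\qquad (j\in V=\{1,\dots,m\}),\tag{1}
$$

where $X_j$ is an $n_j\times p$ matrix of rank $p$. The groups are the vertices of a known graph $(V,E)$. They form unknown connected clusters, and $\beta_j$ is constant on each cluster. The aim is to recover the set $E_*$ of edges that lie inside clusters. In the leading application, $E$ describes the adjacency of regions on a map, so the graph is planar.

Network Lasso (Hallac et al., 2015) approaches this problem by penalized estimation. Ohishi and Oda (2025) proposed the simpler JTT method, which decides each edge by a generalized $C_p$ criterion, and proved its consistency in high dimensions. Their conditions require the smallest non-centrality parameter $\delta$ to exceed $\sqrt p$ by a small power of $m$. Since $\delta$ is proportional to the sample size per group, every group must be large, and they leave the treatment of smaller groups as a problem. The order $\sqrt p$ is the standard deviation of the $\chi^2(p)$ statistic for one pair. To go below it, a method must combine many groups of a cluster before it knows the cluster.

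What such combination can achieve is understood when there is no graph. Suppose that $p\ge m$ and that each cluster has about $g$ groups. Even et al. (2024) showed that exact $K$-means is consistent once $\delta$ is a large multiple of $\log m+\sqrt{p\log m/g}$. Known polynomial-time methods, namely pairwise comparison and the semidefinite relaxation studied by Giraud and Verzelen (2019), need $\delta$ of order

$$
\min\{\sqrt{p\log m},\ \sqrt{pm}/g\}.\tag{2}
$$

Lesieur et al. (2016) conjectured such a gap, and it is supported by lower bounds for low-degree polynomials (Even et al., 2024, 2025; Carpentier and Verzelen, 2026).

It is not clear that a graph removes the gap. Averaging over neighborhoods works for thick clusters. However, a connected cluster may be a thin winding path, all of whose vertices touch other clusters. Existing guarantees for partitions of graphs concern scalar signals or impose conditions on the cluster boundaries (e.g., Jung et al., 2017; Fan and Guan, 2018; Yu et al., 2021).

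The present paper determines the threshold in three settings, for connected clusters of any shape and of comparable sizes. Table 1 summarizes the results.

**Table 1.** Thresholds for $\delta$, up to a factor $m^{\varepsilon}$, when $p\ge\max\{m,g^{4/3}\}$. The assumptions are stated in Section 2.

| Graph | Coefficient vectors | Attained in polynomial time | Matching lower bound for |
|---|---|---|---|
| planar or minor-free | well conditioned (A3, A4) | $\sqrt p\,g^{-1/2}$ | all methods |
| planar or minor-free | may cancel (A3 only) | $\sqrt p\,g^{-1/3}$ | low-degree polynomials |
| cubic lattice | well conditioned (A3, A4) | $\sqrt p$ (JTT) | low-degree polynomials |

The first row improves on (2) by a factor as large as $m^{1/4}$. It covers independent Gaussian coefficient vectors, which are the hard case when there is no graph. Arias-Castro et al. (2008) found that the dimension of a lattice affects the detection of one hidden path in a scalar signal. The effect found here is computational, and it arises because many disjoint clusters in the plane cannot cross.

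Section 2 gives the framework and assumptions. Section 3 states the results and outlines the method, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Let $V_1,\dots,V_{m_*}$ be the true clusters, and let $\beta_j=\xi_c$ for $j\in V_c$. We take $\sigma$ to be known. Put $M_j=X_j'X_j$ and $\nu=\min_j\lambda_{\min}(M_j)$, and let $\hat\beta_j$ be the group-wise least squares estimator. Adding an artificial $N_p(0,I_p-\nu M_j^{-1})$ vector to $\sqrt\nu\,\hat\beta_j/\sigma$ gives independent vectors

$$
z_j\sim N_p(\mu_j,I_p),\qquad \mu_j=\zeta_c:=\sqrt\nu\,\xi_c/\sigma\quad(j\in V_c).\tag{3}
$$

If $M_j=n_0I_p$ for every $j$, no noise is added. In that case $\|\zeta_c-\zeta_{c'}\|^2/2$ is exactly the non-centrality parameter of the JTT method.

Our asymptotic framework is

$$
m\to\infty,\qquad \log p=O(\log m).\tag{4}
$$

Set $\kappa=\exp\sqrt{\log m}$, which eventually exceeds every power of $\log m$. A vector $a\in\mathbb R^{m_*}$ is a *contrast* if $\sum_ca_c=0$. We use the following assumptions, in which $g$ and $\delta$ may depend on $m$.

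**Assumption A1.** The graph has maximum degree at most a fixed $\Delta$ and excludes a fixed graph as a minor.

**Assumption A2.** Every cluster is connected, and $g\le|V_c|\le\kappa g$.

**Assumption A3.** We have $\|\zeta_c-\zeta_{c'}\|^2\ge2\delta$ for $c\ne c'$, and $\|\sum_ca_c\zeta_c\|^2\le\kappa\delta\|a\|^2$ for every contrast $a$.

**Assumption A4.** We have $\|\sum_ca_c\zeta_c\|^2\ge\delta\|a\|^2$ for every contrast $a$.

Assumption A1 holds for planar graphs of bounded degree. Assumption A2 places no condition on shapes or boundary lengths. Assumptions A3 and A4 are unaffected by adding a common vector to all coefficients. When $p/m_*\to\infty$, both hold with probability tending to one for independent $\zeta_c\sim N_p(\zeta_0,2\delta I_p/p)$. Assumption A3 alone prevents many clusters from differing along a single direction, but it permits linear dependence, including exact cancellation among neighboring clusters.

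## 3 Main results

### 3.1 Consistency

Our main theorem is the following (the proof is given in Appendices A.1–A.5).

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and the constants in Assumption A1. There is a randomized polynomial-time method, which does not use $g$, $\delta$ or $m_*$, whose selected edge set $\hat E$ has the following property. Under the framework (4) and Assumptions A1–A3, we have $\mathrm P(\hat E=E_*)\to1$ uniformly in each of the cases below.*

*(i) Assumption A4 holds and $\delta\ge m^{\varepsilon}(1+\sqrt{p/g})$.*

*(ii) $\delta\ge m^{\varepsilon}(g^{1/3}+\sqrt p\,g^{-1/3})$.*

When $p\ge g$, case (i) divides the sample size per group required by the JTT method by essentially $\sqrt g$, subject to the rank condition in (1). No method can do substantially better (the proof is given in Appendix A.6).

**Theorem 2.** *Let the graph be a path with $m=m_*g+1$ vertices, where $m_*\ge2$. Suppose that $M_j=n_0I_p$ and $p/m_*\to\infty$. If $\delta=o(1+\sqrt{p/g})$, then no method is uniformly consistent under Assumptions A1–A4.*

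### 3.2 Outline of the method

The method maintains disjoint sets of groups, called *pools*. Many members of a pool have a substantial part of their own cluster in that pool. It starts with a single pool and makes the pools smaller. Set $q=g$ in case (i) and $q=g^{2/3}$ in case (ii).

1. Cut each pool into at most $q$ connected *blocks* with short boundaries.
2. Estimate a similarity matrix of the blocks. Case (i) uses inner products of block sums. Case (ii) uses inner products of block scatter matrices, which cannot cancel. With only $q$ blocks, the estimate is accurate in operator norm.
3. Extract small sets of mutually similar blocks as the new pools, and return to Step 1.
4. When the pools have size about $g^2/q$, identify whole clusters by a spectral method. Remove them and start again.

Planarity is what makes Step 3 possible. A block of $r\le g^2$ groups typically meets at most about $\sqrt r$ clusters. Since clusters cannot cross, all the blocks along a typical cluster, taken together, also meet at most about $\sqrt r$ clusters. These blocks form a *tube* of size at most about $g\sqrt r$, which can serve as a new pool. A pool of size $N$ has $r\approx N/q$, so it can be shrunk as long as $g\sqrt{N/q}\ll N$, that is, as long as $N\gg g^2/q$.

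### 3.3 Computational lower bounds

In this subsection, $M_j=n_0I_p$, and the clusters and coefficients are drawn from a prior. For an edge $e$, let $x_e$ indicate that its endpoints have the same cluster label. Following Schramm and Wein (2022), define

$$
\mathrm{MMSE}_D(e)=\inf_f\mathrm E\{f(y_1,\dots,y_m)-x_e\}^2,
$$

where $f$ ranges over polynomials of degree at most $D$. We call a sequence of priors *$D$-hard* if, uniformly over a set containing at least a quarter of the edges,

$$
\mathrm{Var}(x_e)\ge(\log m)^{-3},\qquad \mathrm{MMSE}_D(e)=(1-o(1))\mathrm{Var}(x_e).
$$

Thus no such polynomial predicts these edges appreciably better than a constant. Hardness for $D$ somewhat larger than $\log m$ is standard evidence against polynomial-time methods. It is not a proof against all of them (see Buhai et al., 2025).

Below, $C$ is an absolute constant. The next theorem shows that the exponent $1/3$ is optimal in this sense (the proof is given in Appendix A.8).

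**Theorem 3.** *Let the graph be the product of a path on $g$ vertices and a cycle on $4\lceil g^{1/3}\rceil$ vertices, which is planar. Suppose that $p\ge m$, $1\le D\le g^{1/4}$ and*

$$
\delta\le\sqrt p\,g^{-1/3}(D\log m)^{-C}.
$$

*Then there is a $D$-hard prior under which Assumptions A1–A3 hold with probability tending to one.*

Without the excluded minor, the entire gain disappears (the proof is given in Appendix A.9).

**Theorem 4.** *Let the graph be the $L\times L\times L$ lattice, periodic in two directions, where $L$ is a power of two. Suppose that $p\ge m$, $D\ge1$ and*

$$
\delta\le\sqrt p\,(D\log m)^{-C}.
$$

*Then there is a $D$-hard prior under which Assumptions A2–A4 hold, with $g=m^{1/3+o(1)}$, with probability tending to one.*

Under both priors, the cluster sizes differ by bounded factors with probability tending to one. Exact $K$-means therefore succeeds near $\sqrt{p/g}$ by Even et al. (2024), so both obstacles are computational.

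## 4 Conclusion

For well-conditioned coefficient vectors, a planar graph of bounded degree allows a polynomial-time method to match exhaustive search, whatever the shapes of the clusters. Cancellation among coefficient vectors produces the intermediate rate $\sqrt p\,g^{-1/3}$. On the cubic lattice, the JTT rate cannot be improved by low-degree polynomials beyond logarithmic factors.

The results have several limits. The error variance is known, the cluster sizes are comparable, and the upper bound in Assumption A3 is used throughout the proof of Theorem 1. We do not know whether the exponent $1/3$ is attainable without that bound. The method is designed to locate the threshold, and we make no claim about its performance at practical sample sizes.

## Appendix

### A.1 Preparations for the proof of Theorem 1

We write $a\lesssim b$ if $a\le m^{o(1)}b$. The hidden factors are explicit functions of $m$ and the fixed constants, so the method can use them in its thresholds. Throughout, $m$ is large. "With high probability" (w.h.p.) means that the failure probability is smaller than every power of $1/m$. We take union bounds over polynomially many such events without further mention.

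**Independent copies.** Stack $z_j$ with $k-1$ artificial standard normal vectors, and apply an orthogonal matrix whose first column is $k^{-1/2}1_k$. This gives $k$ independent $N_p(\mu_j/\sqrt k,I_p)$ vectors. We shall need only $k=m^{o(1)}$ copies, and $k$ will not depend on $g$ or $\delta$. After rescaling, we may therefore give each step fresh copies of (3) and assume

$$
\delta g\ge m^{20\varepsilon_1}\bigl(N_\circ+\sqrt{N_\circ p}\bigr),\qquad \varepsilon_1=\varepsilon/40,\quad N_\circ=g^2/q.\tag{A.1}
$$

Put $N_*=m^{4\varepsilon_1}N_\circ$. Until the last step of Appendix A.5, we assume that $g$, $\delta$ and the case are known, and that $g\ge m^{\varepsilon/2}$.

**Centering.** We work on a connected set $W\subset V$ that is a union of clusters. The assumptions are inherited by $W$. Let $\theta_j$ be $\mu_j$ minus its average over $W$. Subtracting the sample mean and adding a common artificial $N_p(0,I_p/|W|)$ vector turns the data into independent $N_p(\theta_j,I_p)$ vectors, again denoted by $z_j$.

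Let $\Theta$ have rows $\theta_j'$, let $\Theta_A$ consist of the rows indexed by $A$, and put $G=\Theta\Theta'$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on clusters.

If $x\perp1$, the sums $a_c=\sum_{j\in V_c}x_j$ form a contrast. Moreover, $\Theta'x=\sum_ca_c\zeta_c$ and $g\,x'\Pi x\le\|a\|^2\le\kappa g\,x'\Pi x$. Hence, with $\Pi_0=\Pi-11'/|W|$,

$$
G\preceq\kappa^2\delta g\,\Pi_0,\qquad\text{and under A4,}\quad G\succeq\delta g\,\Pi_0.\tag{A.2}
$$

Assumption A3 also gives $\|\theta_j\|^2\le2\kappa\delta$ for all $j$. By the triangle inequality, it gives $\|\theta_j\|^2\ge\delta/2$ outside a single cluster $V_{c_0}$. Define

$$
\Phi(A)=1_A'\Pi1_A=\sum_c\frac{|A\cap V_c|^2}{|V_c|},
$$

and let $\Phi_0(A)$ be the same sum without $c_0$.

A *$\gamma$-system* is a family of disjoint pools $A\subset W$ with the following property: the sets $A\cap V_c$ of size at least $\gamma g$, called *heavy parts*, contain at least $\gamma|W|$ vertices in total. The family $\{W\}$ is a $1$-system.

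### A.2 Blocks and tubes

We use two consequences of Assumption A1. First, every subgraph on $k$ vertices has a set of $O(\sqrt k)$ vertices whose removal leaves components of size at most $2k/3$, and this set can be found in polynomial time (Alon et al., 1990). Second, every simple minor on $k$ vertices has $O(k)$ edges (Mader, 1967).

**Lemma A.1.** *Given integers $|W|\ge r_0\ge r_1\ge\cdots\ge1$, one can compute successively finer partitions of $W$ into connected blocks with the following property. At the level with $r=r_i$, if $u(B)$ is the number of clusters meeting a block $B$, then*

$$
r\le|B|\le\bar r:=(\Delta+1)r,\qquad \sum_Bu(B)=O(u|W|/r),\quad u:=\sqrt r+r/g.\tag{A.3}
$$

*Proof.* We build a spanning tree recursively. For a connected set $U$ with $|U|\ge2$, let $F_U$ be the set of edges within $U$ that touch its separator, so that $|F_U|=O(\sqrt{|U|})$. Deleting $F_U$ leaves components of size at most $2|U|/3$. Build trees on these components and join them with edges of $F_U$. Every edge within $W$ belongs to exactly one $F_U$.

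Now delete any $t$ edges of the tree. An edge of $F_U$ can join two of the resulting parts only if $U$ contains a deleted edge. The sets $U$ of the recursion with $2x/3<|U|\le x$ are disjoint, so at most $\min\{t,3|W|/(2x)\}$ of them contain one. Summing over $x=(3/2)^k$ shows that $O(\sqrt{t|W|})$ edges join different parts.

In a rooted tree, a deepest subtree with at least $r$ vertices has at most $\Delta r$ vertices. Repeatedly removing such a subtree cuts any tree with at least $r$ vertices into parts of size in $[r,\bar r]$. Do this for $r_0,r_1,\dots$ in turn. At level $r$ we have $t\le|W|/r$, so $O(|W|/\sqrt r)$ edges join different blocks. A connected cluster meeting $k$ blocks contains at least $k-1$ of these edges, and there are at most $|W|/g$ clusters. This gives (A.3). ∎

The next lemma expresses the fact that clusters cannot cross. Its proof uses the sampling argument of Clarkson and Shor (1989).

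**Lemma A.2.** *Let $\mathcal C$ be a set of clusters. Let $\mathcal F$ be a family of disjoint connected blocks, each meeting at most $v$ members of $\mathcal C$, where $v\ge1$. Let $d(c)$ count the members of $\mathcal C$, including $c$ itself, that meet a common block of $\mathcal F$ with $c$. Then $\sum_{c\in\mathcal C}d(c)=O(v|\mathcal C|)$.*

*Proof.* For each pair of distinct clusters sharing a block, fix one such block. Keep each cluster independently with probability $1/(2v)$. Say that a pair *survives* if its two members are exactly the kept clusters meeting its block. This has probability at least $1/(8v^2)$.

The block of a surviving pair contains a path between the two clusters whose interior avoids all kept clusters. Different surviving pairs have different blocks. Hence the surviving pairs are the edges of a minor whose vertices are the kept clusters. Their expected number is therefore $O(|\mathcal C|/v)$, so there are $O(v|\mathcal C|)$ pairs in all. ∎

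**Lemma A.3.** *Suppose that $|W|\ge m^{\varepsilon_1}g$ and $\gamma\gtrsim1$. Fix a partition satisfying (A.3) and a $\gamma$-system whose pools are unions of blocks. For each pool $A$, let $A^-\subset A$ be a union of blocks, and suppose that $\sum_A|A\setminus A^-|\le\gamma|W|/4$. Then some $A^-$ contains a nonempty union $T$ of blocks, called a tube, such that*

$$
|T|\lesssim gu,\qquad \Phi_0(T)\gtrsim|T|.\tag{A.4}
$$

*Proof.* Call a block *crowded* if $u(B)>C_1u/\gamma$. For a large constant $C_1$, (A.3) shows that crowded blocks contain at most $\gamma|W|/16$ vertices.

Apply Lemma A.2 to all clusters in $W$ and all uncrowded blocks. For a large constant $C_2$, the clusters with $d(c)>C_2\kappa u/\gamma^2$ contain at most $\gamma|W|/16$ vertices. Also $|V_{c_0}|\le\kappa g\le\gamma|W|/16$.

Discard the crowded blocks, these clusters, $V_{c_0}$ and the sets $A\setminus A^-$. At most $\gamma|W|/2$ vertices are discarded. The heavy parts that lose more than two thirds of their vertices have total size at most $3\gamma|W|/4$. Each other heavy part retains at least $\gamma g/3$ vertices, and together they retain at least $\gamma|W|/12$.

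Consequently, in some pool $A$, the retained vertices of these parts form a set $R$ with $|R|\ge\gamma|A|/12$. The set $\mathcal C$ of clusters meeting $R$ satisfies $|\mathcal C|\lesssim|A|/g$, and $d(c)\lesssim u$ for every $c\in\mathcal C$.

The pool $A$ has at most $|A|/r$ blocks. Those containing at least $\gamma r/24$ vertices of $R$ therefore cover at least half of $R$, and their number is $\gtrsim|A|/r$. They are uncrowded and lie in $A^-$. By dyadic pigeonholing, there are a number $v$ and a family $\mathcal F$ of these blocks such that $|\mathcal F|\gtrsim|A|/r$ and each member meets between $v/2$ and $v$ clusters of $\mathcal C$.

Let $b(c)$ count the blocks of $\mathcal F$ that meet $c$. Let $\tilde d(c)\le d(c)$ be the count in Lemma A.2 for $(\mathcal C,\mathcal F)$. Then

$$
\sum_{c\in\mathcal C}b(c)\ge v|\mathcal F|/2,\qquad \sum_{c\in\mathcal C}\tilde d(c)=O(v|\mathcal C|).
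$$

Thus some $c$ with $b(c)\ge1$ has $b(c)/\tilde d(c)\gtrsim g/r$. Let $T$ be the union of its $b(c)$ blocks. The set $T\cap R$ has $\gtrsim b(c)r\gtrsim|T|$ vertices and meets at most $\tilde d(c)$ clusters. Hence $|T|\lesssim\tilde d(c)g\lesssim gu$. By the Cauchy–Schwarz inequality,

$$
\Phi_0(T)\ge\frac{|T\cap R|^2}{\tilde d(c)\kappa g}\gtrsim|T|\,\frac{b(c)r}{\tilde d(c)g}\gtrsim|T|.\qquad∎
$$

### A.3 The similarity matrix

Let $\circ$ denote the entrywise product. Define

$$
\text{(i)}\quad K=\frac{G}{\kappa^2\delta g}+\frac{11'}{|W|},\quad Q=\Pi;\qquad\qquad \text{(ii)}\quad K=Q=\frac{G\circ G}{2\kappa^3\delta^2g}.
$$

Call a matrix *admissible* if it is symmetric, positive semidefinite and entrywise nonnegative, with row sums at most one. Such a matrix has norm at most one. In both cases, $Q$ is admissible and

$$
\kappa^{-2}Q\preceq K\preceq Q\preceq\Pi,\qquad 1_T'K1_T\ge\Phi_0(T)/(8\kappa^3)\quad(T\subset W).\tag{A.5}
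$$

In case (i), this follows from (A.2). In case (ii), $G\circ G$ is positive semidefinite by the Schur product theorem, and its $j$th row sum is at most $\|G\|\|\theta_j\|^2\le2\kappa^3\delta^2g$. Since $Q=\Pi Q\Pi$, we get $Q\preceq\Pi$. The last inequality follows by retaining only the entries within clusters.

For a pool $A$, let $K_A=(1_B'K1_{B'}/\bar r)_{B,B'}$, indexed by the blocks in $A$. Define $Q_A$ in the same way. It is again admissible.

**Lemma A.4.** *If $A$ has at most $q$ blocks, four fresh copies yield a symmetric matrix $\hat K$ with $\|\hat K-K_A\|\le\eta:=m^{-\varepsilon/5}$ w.h.p.*

*Proof.* Suppose that the coordinates of a random vector $x$ are polynomials of degree at most two in normal variables. Gaussian hypercontractivity gives $\|x\|^2\lesssim\mathrm E\|x\|^2$ w.h.p. For at most $m$ independent such vectors of dimension $m^{O(1)}$, truncation and the matrix Chernoff inequality (Tropp, 2012) then give, w.h.p.,

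$$
\Bigl\|\sum_Bx_Bx_B'\Bigr\|\lesssim\Bigl\|\sum_B\mathrm Ex_Bx_B'\Bigr\|+\max_B\mathrm E\|x_B\|^2.\tag{A.6}
$$

In case (i), put $s_B=\sum_{j\in B}\theta_j$ and $\Lambda=\delta gr$, and estimate $s_B$ by $\sum_{j\in B}z_j$. In case (ii), put $s_B=\sum_{j\in B}\theta_j\otimes\theta_j$ and $\Lambda=\delta^2gr$, and estimate $s_B$ by $\sum_{j\in B}z_j\otimes\tilde z_j$, using two copies.

Let $S$ have rows $s_B'$. Apart from a known additive term in case (i), $K_A$ equals $SS'/\Lambda$ times a known factor in $[m^{-o(1)},1]$. In particular, $\|S\|^2\lesssim\Lambda$.

Form two independent estimates $S+F$ and $S+\tilde F$. Estimate $SS'$ by the symmetric part of $(S+F)(S+\tilde F)'$. The rows of $F$ are independent and centered. Let $\Gamma_B$ be their covariance matrices, and put

$$
\Gamma=\sum_B\Gamma_B,\qquad a=\max_B\|\Gamma_B\|,\qquad b=\max_B\|\Gamma_B\|_F.
$$

Inequality (A.6) gives $\|FS'\|^2\lesssim qa\Lambda$, and the same bound holds for $\tilde F$. Applying (A.6) conditionally on $\tilde F$, and then to the rows of $\tilde F\Gamma^{1/2}$, gives

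$$
\|F\tilde F'\|^2\lesssim\|\tilde F\Gamma^{1/2}\|^2+\max_B\|\tilde F\Gamma_B^{1/2}\|_F^2\lesssim\|\Gamma\|^2+\max_B\mathrm{tr}(\Gamma_B\Gamma)\le q^2a^2+qb^2.
$$

Therefore

$$
\|\hat K-K_A\|\lesssim\sqrt{qa/\Lambda}+qa/\Lambda+\sqrt q\,b/\Lambda.
$$

In case (i), $\Gamma_B=|B|I_p$. Thus $qa/\Lambda\lesssim1/\delta$ and $\sqrt q\,b/\Lambda\lesssim\sqrt{p/g}/\delta$.

In case (ii), $\Gamma_B=\Sigma_B\otimes I+I\otimes\Sigma_B+|B|I$, where $\Sigma_B=\sum_{j\in B}\theta_j\theta_j'$ has trace $\lesssim r\delta$. Thus $a\lesssim r\delta$ and $b\lesssim r(\delta\sqrt p+p)$. It follows that

$$
qa/\Lambda\lesssim1/\delta,\qquad \sqrt q\,b/\Lambda\lesssim g^{-2/3}(\sqrt p/\delta+p/\delta^2).
$$

By (A.1), the error is $\lesssim m^{-\varepsilon/4}$ in both cases. ∎

### A.4 Shrinking the pools

A tube depends on the unknown clusters. The next lemma finds a set that is nearly as good. It adapts the random walk argument of Arora et al. (2015).

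**Lemma A.5.** *Let $H$ be admissible and of order at most $m$, and let $\alpha\le1/2$ satisfy $\alpha\gtrsim1$. One can compute in polynomial time a list of index sets with the following property. If a nonempty set $\mathcal T$ satisfies $1_{\mathcal T}'H1_{\mathcal T}\ge\alpha|\mathcal T|$, then some nonempty listed set $\mathcal S$ satisfies $|\mathcal S|\lesssim|\mathcal T|$ and $1_{\mathcal S}'H1_{\mathcal S}\gtrsim|\mathcal S|$.*

*Proof.* Put $t=\lceil\{\log m/\log(1/\alpha)\}^{1/2}\rceil$ and $\alpha_1=\alpha m^{-1/(2t)}$. Then $\alpha^{2t}\gtrsim1$ and $\alpha_1\gtrsim1$.

Jensen's inequality gives $\|H^t1_{\mathcal T}\|\ge\alpha^t\sqrt{|\mathcal T|}$. Hence some column $f=H^te_i$ satisfies $\|f\|^2\ge\alpha^{2t}/|\mathcal T|$. Its entries are nonnegative and sum to at most one. Jensen's inequality for the spectral measure of $e_i$ gives

$$
f'Hf\ge(\|f\|^2)^{1+1/(2t)}\ge\alpha_1\|f\|^2.
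$$

Let $\|x\|_H=(x'Hx)^{1/2}$, which is a seminorm bounded by $\|x\|$, and put $\vartheta_0=\alpha_1\|f\|^2/4$. The entries of $f$ below $\vartheta_0$ form a vector of squared length at most $\vartheta_0$. The remaining entries therefore form a vector of seminorm at least $\sqrt{\alpha_1}\|f\|/2$.

Split the latter entries into $J=O(\log m)$ sets $\{k:\vartheta\le f_k<2\vartheta\}$, for $\vartheta=\vartheta_0,2\vartheta_0,\dots$. By the triangle inequality and the nonnegativity of $H$, one of these sets $\mathcal S$ satisfies

$$
2\vartheta\|1_{\mathcal S}\|_H\ge\frac{\sqrt{\alpha_1}\|f\|}{2J}\ge\frac{\vartheta\sqrt{\alpha_1|\mathcal S|}}{2J}.
$$

Also $|\mathcal S|\le1/\vartheta_0\lesssim|\mathcal T|$. It suffices to list these level sets for every column with $\|f\|^2\ge\alpha^{2t}/m$. ∎

**Lemma A.6.** *With a bounded number of copies, one can compute w.h.p. a $\gamma$-system with $\gamma\gtrsim1$ whose pools have size at most $N_*$.*

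*Proof.* Put $N_i=m^{-i\varepsilon_1}|W|$ and $r_i=\lceil N_i/q\rceil$, and take the partitions from Lemma A.1. Start with the $1$-system $\{W\}$.

Suppose that $N_i>N_*$ and that we have a $\gamma_i$-system, with $\gamma_i\gtrsim1$, whose pools are unions of level-$i$ blocks and have size at most $N_i$. Each pool then has at most $q$ blocks. Since $r_i\le2N_i/q$ and $q\ge m^{\varepsilon/3}$,

$$
gu=g\sqrt{r_i}+r_i\lesssim m^{-2\varepsilon_1}N_i.\tag{A.7}
$$

For each pool $A$, compute $\hat K$ from Lemma A.4. Then find an admissible $H$ such that

$$
\kappa^{-2}H-2\eta I\preceq\hat K\preceq H+2\eta I.
$$

This is a semidefinite feasibility problem. The matrix $Q_A$ satisfies both inequalities with slack $\eta$. Mixing it slightly with an interior admissible matrix shows that the feasible set contains a ball of radius $m^{-O(1)}$, so $H$ can be found in polynomial time. Any solution satisfies

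$$
\kappa^{-2}H-3\eta I\preceq K_A\preceq H+3\eta I.
$$

Since $\eta$ is a fixed negative power of $m$, (A.5) has two consequences.

(a) The set $\mathcal T$ of blocks of any tube in $A$ satisfies $1_{\mathcal T}'H1_{\mathcal T}\ge\alpha|\mathcal T|$, for an explicit $\alpha\gtrsim1$.

(b) If $1_{\mathcal S}'H1_{\mathcal S}\gtrsim|\mathcal S|$, the union $S$ of the blocks in $\mathcal S$ satisfies $\Phi(S)\gtrsim|S|$.

Begin with $A^-=A$, and apply Lemma A.5 to the principal submatrix of $H$ on $A^-$. Look for a listed set that covers at most $N_{i+1}$ vertices and meets the lower bound of that lemma. If there is one, declare its union a new pool, remove it from $A^-$, and repeat.

By (a), (A.4) and (A.7), this process cannot stop while $A^-$ contains a tube. Lemma A.3 therefore shows that the new pools cover more than $\gamma_i|W|/4$ vertices in total.

By (b), each new pool $S$ has $\Phi(S)\ge\gamma'|S|$ for some $\gamma'\gtrsim1$. Its parts $S\cap V_c$ of size less than $\gamma'g/2$ contribute at most $\gamma'|S|/2$ to $\Phi(S)$. The other parts thus contain at least $\gamma'|S|/2$ vertices. The new pools form a $\gamma_{i+1}$-system with $\gamma_{i+1}=\gamma_i\gamma'/8$, and they are unions of level-$(i+1)$ blocks.

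We reach $N_i\le N_*$ within $\lceil1/\varepsilon_1\rceil$ steps. This number is fixed, so the final $\gamma$ is still $m^{-o(1)}$. ∎

### A.5 The proof of Theorem 1

Small pools are handled by a spectral projection computed from an independent sample, as in McSherry (2001).

**Lemma A.7.** *Given $A\subset W$ with $|A|\le N_*$, three fresh copies yield vectors $\varphi_j^A$ such that, w.h.p.,*

$$
\|\varphi_j^A-\Theta_A\theta_j\|\le\varrho:=m^{-\varepsilon_1}\delta\sqrt g\qquad\text{for all }j\in W.
$$

*Proof.* By (A.1), $N_*+\sqrt{N_*p}\le m^{-16\varepsilon_1}\delta g$. Let $Z_A$ have rows $z_j'$ for $j\in A$. Standard bounds for Gaussian matrices give

$$
\|Z_AZ_A'-pI-\Theta_A\Theta_A'\|\lesssim\sqrt{\delta gN_*}+N_*+\sqrt{N_*p}\lesssim m^{-8\varepsilon_1}\delta g.
$$

Let $P$ project onto the eigenvectors of $Z_AZ_A'-pI$ with eigenvalues at least $t=m^{-3\varepsilon_1}\delta g$. Then

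$$
\|(I-P)\Theta_A\|^2\le2t,\qquad \mathrm{rank}\,P\le2\|\Theta_A\|_F^2/t\lesssim m^{3\varepsilon_1}N_*/g.
$$

Using the other two copies, put $\varphi_j^A=P\tilde Z_A\check z_j$. Given $P$, its squared bias is at most $2t\|\theta_j\|^2\lesssim m^{-3\varepsilon_1}\delta^2g$. Its total variance is at most

$$
(\mathrm{rank}\,P)(\|G\|+\|\theta_j\|^2+p)\lesssim m^{3\varepsilon_1}\delta^2g\Bigl\{\frac{N_*}{\delta g}+\frac{N_*p}{(\delta g)^2}\Bigr\}\lesssim m^{-13\varepsilon_1}\delta^2g.
$$

Hypercontractivity completes the proof. ∎

**Separating whole clusters.** If $j$ and $k$ lie in the same cluster, then $\|\varphi_j^A-\varphi_k^A\|\le2\varrho$. If they lie in different clusters, both contained in $A$, then

$$
\|\Theta_A(\theta_j-\theta_k)\|^2\ge g\|\theta_j-\theta_k\|^4/2\ge2g\delta^2,\tag{A.8}
$$

and hence $\|\varphi_j^A-\varphi_k^A\|>2\varrho$. If $|W|\le N_*$, taking $A=W$ identifies every cluster in $W$.

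**From pools to whole clusters.** If $|W|>N_*$, take the $\gamma$-system from Lemma A.6. For each pool $A$ and each $k\in A$ with $\|\varphi_k^A\|\ge\delta\sqrt{\gamma g}/4$, define

$$
U=\{j\in W:\|\varphi_j^A-\varphi_k^A\|\le4\varrho\}.
$$

Write $b_j=\Theta_A\theta_j$. For $j\in U$ we have $\|b_j-b_k\|\le6\varrho\le\|b_k\|/2$, so $b_j'b_k\ge\|b_k\|^2/2$. On the other hand, $\sum_j(b_j'b_k)^2\le\|G\|^2\|b_k\|^2$. Thus $|U|\le4\|G\|^2/\|b_k\|^2\lesssim g$, and in particular $|U|\le N_*$.

Apply Lemma A.7 to $U$ with fresh copies, and output

$$
\{j\in W:\|\varphi_j^A-\varphi_k^A\|\le2\varrho,\ \ \|\varphi_j^U-\varphi_k^U\|\le2\varrho\}.
$$

This set contains the cluster of $k$. Suppose that a vertex $j$ of another cluster satisfies the first inequality. Then the whole clusters of $j$ and $k$ lie in $U$, so (A.8), applied to $U$, rules out the second inequality. The output is therefore exactly the cluster of $k$.

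Every $k\notin V_{c_0}$ in a heavy part has $\|b_k\|^2\ge\gamma g\delta^2/4$, and so it is processed. The identified clusters cover at least $\gamma|W|-\kappa g\ge\gamma|W|/2$ vertices.

Run this procedure on every connected component, delete the identified clusters, and repeat. After $O(\gamma^{-1}\log m)=m^{o(1)}$ rounds, all clusters have been found. Each round uses a bounded number of copies, as required in Appendix A.1.

**Unknown parameters and edge selection.** Run the procedure for both cases and for all powers of two $g\in[m^{\varepsilon/2},m]$ and $\delta\in[1,mp]$. Abandon any run in which a step cannot be carried out. Collect all output sets in a list.

Using a fresh copy of (3), compute the difference $v$ of the sample means for each pair of listed sets. With one more copy, exclude an edge $(k,\ell)$ from $\hat E$ if

$$
\|z_k-z_\ell\|^2/2>p+\sqrt p\log^2m,\qquad\text{or}\qquad |v'(z_k-z_\ell)|>\|v\|\log m\ \text{ for some }v.
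$$

The first rule is the pairwise test underlying the JTT method. Whatever the list is, w.h.p. no edge of $E_*$ is excluded.

If the rescaled $\delta$ is at least $m^{\varepsilon/4}\sqrt p$, the first rule excludes every other edge w.h.p. This covers the situation $g<m^\varepsilon$.

Otherwise, consider the run in which the true $g$ and $\delta$ are rounded down to powers of two. The assumptions hold for it with $2\kappa$ in place of $\kappa$. We use this value in all runs, which is allowed because the proof needs only $\kappa=m^{o(1)}$. The list then contains every true cluster.

For an edge between $V_c$ and $V_{c'}$, put $v_0=\zeta_c-\zeta_{c'}$. The vector $v$ for these two clusters satisfies $v'v_0\ge\|v_0\|^2/2$ and $\|v\|\lesssim\|v_0\|+\sqrt{p/g}$ w.h.p. Hence

$$
v'v_0/\|v\|\gtrsim\min\{\sqrt\delta,\ \delta\sqrt{g/p}\}\ge m^{\varepsilon/4},
$$

and the second rule excludes the edge w.h.p. This proves Theorem 1. ∎

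### A.6 The proof of Theorem 2

Divide the path into consecutive clusters of $g$ vertices, leaving one extra vertex between the first two. Assign this vertex to one of them by a fair coin. Draw the $\zeta_c$ independently from $N_p(0,\tau I_p)$, where $\tau=2\delta/p$. Assumptions A1–A4 hold with probability tending to one.

The $z_j$ are sufficient statistics. Given all the other observations, the extra observation has one of two normal distributions, according to the coin. They have a common covariance matrix, which is at least $I_p$. Their means are the posterior means $b_1$ and $b_2$ of $\zeta_1$ and $\zeta_2$, and

$$
\mathrm E\|b_1-b_2\|^2=\frac{2pg\tau^2}{1+g\tau}\le\min\{4\delta,\ 8g\delta^2/p\}\to0.
$$

Every method therefore misassigns the extra vertex with probability at least $1/2-o(1)$. ∎

### A.7 A cumulant bound

We write $\mathrm{cum}$ for the joint cumulant. The conditioning step in the next lemma follows Even et al. (2025).

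**Lemma A.8.** *Let $K$ be a bounded random positive semidefinite matrix of order $m$. Suppose that, given $(x_e,K)$, the $p$ columns of $(\mu_1,\dots,\mu_m)'$ are independent $N_m(0,\tau K)$ vectors. Then*

$$
\mathrm{Var}(x_e)-\mathrm{MMSE}_D(e)\le\sum_{1\le d\le D/2}(\tau^2p)^dS_d,\qquad S_d=\sum_{i_1,j_1,\dots,i_d,j_d\in V}\mathrm{cum}(x_e,K_{i_1j_1},\dots,K_{i_dj_d})^2.
$$

*Proof.* Each $y_j$ is a linear function of $z_j$ and independent noise, so it suffices to consider polynomials in the $z_j$. Theorem 2.2 of Schramm and Wein (2022), in the form of Proposition 2.1 of Even et al. (2025), bounds the left side by

$$
\sum_{k=1}^D\frac1{k!}\sum_{j\in V^k}\ \sum_{a\in\{1,\dots,p\}^k}\mathrm{cum}(x_e,\mu_{j_1a_1},\dots,\mu_{j_ka_k})^2.
$$

By the law of total cumulance, the inner cumulant vanishes for odd $k$. For $k=2d$, it equals

$$
\tau^d\sum_{\mathcal P}\Bigl(\prod_{\{s,t\}\in\mathcal P}1\{a_s=a_t\}\Bigr)\mathrm{cum}\bigl(x_e,(K_{j_sj_t})_{\{s,t\}\in\mathcal P}\bigr),
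$$

where $\mathcal P$ ranges over the $(2d-1)!!$ pairings of $\{1,\dots,2d\}$. As a function of $(j,a)$, each summand has squared $\ell_2$ norm $p^dS_d$. The triangle inequality and $\{(2d-1)!!\}^2\le(2d)!$ give the result. ∎

### A.8 The proof of Theorem 3

Put $w=\lceil g^{1/3}\rceil$, so that $m=4wg\le4w^4$. Write the vertices as $(a,b)$, with $1\le a\le g$ and $b\in\mathbb Z/4w\mathbb Z$.

**The clusters.** Let $f(0),f(8w),f(16w),\dots$ be independent and uniform on the circle $\mathbb R/w\mathbb Z$. Interpolate linearly between these knots along the shorter arc. The slope of $f$ is at most $1/16$.

Put $J=\lceil D\log_2m\rceil$ and $\rho=C_0J$, where $C_0$ is a large absolute constant. Then $\rho\le w$ for large $m$. Fix a maximal $\rho$-separated set of vertices, called centers. Give each center $o$ an independent $\mathrm{Binomial}(J,1/2)$ variable $U_o$. For $j=(a,b)$, define

$$
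h(j)=b/4+f(a)+\sum_oU_o\min\{1,(2-\mathrm{dist}(j,o)/\rho)_+\}\pmod w.
$$

The label of $j$ is $c(j)=\lfloor h(j)\rfloor\in\mathbb Z/w\mathbb Z$.

Only boundedly many centers affect any edge, so the last sum changes by at most $1/16$ along an edge. Hence $h$ increases by between $3/16$ and $5/16$ along each cycle edge, and changes by at most $1/8$ along each path edge.

Each label therefore occupies an arc of three to six vertices in every cycle. This arc contains a vertex whose height is within $5/32$ of the midpoint of its unit interval, and the path neighbors of that vertex have the same label. The clusters are thus connected and have sizes in $[3g,6g]$.

Let $e$ be a cycle edge. Since $f(a)$ is uniform and independent of the $U_o$, we have $\mathrm P(x_e=0)\in[3/16,5/16]$. Thus $\mathrm{Var}(x_e)$ is bounded away from zero.

**The coefficients.** Let $\Omega$ be the set of multiples of $2\pi/w$ in $[\pi/2,3\pi/2]$, so that $|\Omega|=w/2+O(1)$. Put

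$$
k(t)=|\Omega|^{-1}\sum_{\alpha\in\Omega}\exp(\mathrm i\alpha t).
$$

The matrix $(k(c-c'))$ is real and positive semidefinite, with unit diagonal and norm at most $3$. For $t\not\equiv0$ and large $w$,

$$
|k(t)|\le\{|\Omega|\sin(\pi/w)\}^{-1}\le2/3.
$$

Independently of the labels, let the $p$ coordinate sequences of $(\zeta_c)$ be independent centered normal vectors with covariance $\tau k(c-c')$, where $\tau=4\delta/p$. Since $p\ge m$, standard bounds for $\chi^2$ variables and Gaussian matrices give Assumption A3 with probability tending to one. Lemma A.8 applies with $K_{ij}=k(c(i)-c(j))$.

**The cumulants.** By multilinearity,

$$
\mathrm{cum}(x_e,K_{i_1j_1},\dots,K_{i_dj_d})=|\Omega|^{-d}\sum_{\alpha\in\Omega^d}\mathrm{cum}(x_e,Y_1,\dots,Y_d),\tag{A.9}
$$

where $Y_t=\exp[\mathrm i\alpha_t\{c(i_t)-c(j_t)\}]$. The moment formula for cumulants bounds each term of the sum by $(d+1)^{d+1}$ in modulus.

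Consider the $2d+2$ points consisting of all $i_t$, all $j_t$ and the endpoints of $e$, counted with multiplicity. Joining points at distance at most $4\rho$ divides them into connected classes, called *clumps*. Joining points whose first coordinates differ by at most $16w$ divides them into larger classes, called *sites*. Different sites depend on disjoint sets of knots and centers.

First suppose that some clump is a single point, say $i_t$. Take a center $o$ within distance $\rho$ of it. The variable $U_o$ is added to the label of this point and affects no other point. Each cumulant on the right of (A.9) then contains the factor $\mathrm E\exp(\mathrm i\alpha_tU_o)$, whose modulus is $|\cos(\alpha_t/2)|^J\le2^{-J/2}$. Since $m^{2d}2^{-J}\le1$, all these configurations contribute at most $(d+1)^{2d+2}$ to $S_d$.

Now suppose that no clump is a single point, and let $s$ be the number of sites. The pairs $(i_t,j_t)$ form a directed multigraph on the sites. If its underlying graph is disconnected, the cumulant vanishes by independence.

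Suppose that it is connected. Adding $1$ to all knot values used by one site preserves the joint law of the knots and leaves $x_e$ unchanged. It multiplies $\mathrm{cum}(x_e,Y_1,\dots,Y_d)$ by $\exp(\mathrm i\phi)$, where $\phi$ is the net flow of $\alpha$ out of that site. A nonzero term must therefore have zero net flow modulo $2\pi$ at every site. Such a flow is determined by its values outside a spanning tree. At most $|\Omega|^{d-s+1}$ terms remain, and (A.9) is at most $(d+1)^{d+1}(3/w)^{s-1}$ in modulus.

It remains to count these configurations. There are at most $d$ clumps besides that of $e$, and there are $(2d)^{O(d)}$ patterns of clumps and sites. For each of the $s-1$ sites not containing $e$, one point can be placed in $m$ ways. For each of the at most $d-s+1$ clumps still unplaced, one point can be placed in $O(dw^2)$ ways. Every remaining point has $O(d^2\rho^2)$ positions. Since $m\le4w^4$,

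$$
S_d\le(d\rho)^{O(d)}\sum_{s=1}^{d+1}m^{s-1}w^{2(d-s+1)}w^{-2(s-1)}\le\{(D\log m)^{O(1)}w^2\}^d.
$$

As $\tau^2p=16\delta^2/p$, the sum in Lemma A.8 tends to zero when $C$ is large. Cycle edges make up at least half of all edges, so Theorem 3 follows. ∎

### A.9 The proof of Theorem 4

Put $\lambda=\log^2L$, and let $M$ be a power of two in $[\lambda^2,2\lambda^2)$.

**The prior.** Along the nonperiodic direction, divide the lattice into $L/2$ slabs of two layers each. Tile each slab by *cells* with cross-section $2M\times2M$, shifting the tiling by $(M,M)$ from one slab to the next. Each cell faces four cells of the next slab.

A *route* is a sequence of facing cells, one in each slab. Draw a Poisson process of routes with uniform intensity, normalized so that on average $\lambda$ routes pass through each cell.

Divide the lower layer of a cell into $2M$ *rods*, which are line segments parallel to one cross-sectional axis. Divide the upper layer into $2M$ rods parallel to the other axis. Assign each rod independently to a uniformly chosen route through its cell. The rods assigned to a route form its cluster. Give the routes independent $N_p(0,\tau I_p)$ coefficient vectors, where $\tau=2\delta/p$. In a cell with no route, leave the vertices unlabeled and set $\mu_j=0$.

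By Chernoff bounds, w.h.p. every cell has between $\lambda/2$ and $2\lambda$ routes. Also w.h.p., each of these routes receives between $M/(4\lambda)$ and $4M/\lambda$ of the $M$ rods in each half of each layer.

Within a cell, every lower rod touches every upper rod. For two facing cells, every upper rod in the appropriate half of the first touches every lower rod in the appropriate half of the second. Hence the clusters are connected. Their sizes lie in $[g,16g]$, where $g=LM^2/\lambda=m^{1/3+o(1)}$. There are $o(p)$ clusters, so Assumptions A3 and A4 hold with probability tending to one.

Let $K_{ij}$ indicate that $i$ and $j$ are assigned to the same route. Let $e=(i_0,j_0)$ be an edge in the nonperiodic direction. Then $x_e=K_{i_0j_0}$ has mean and variance of order $1/\lambda$.

**Reduction to a connectivity event.** Put $Y_t=K_{i_tj_t}$ for $0\le t\le d$, and let $\omega$ be a primitive $(d+1)$th root of unity. Take $d+1$ independent replicas of the routes and rod assignments. We use the classical identity (see Sylvester, 1975)

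$$
\mathrm{cum}(Y_0,\dots,Y_d)=\frac1{d+1}\,\mathrm E\prod_{t=0}^d\sum_{r=0}^d\omega^rY_t^{(r)}.\tag{A.10}
$$

It holds because a joint cumulant of order $k$ of the inner sums carries the factor $\sum_r\omega^{rk}$, which vanishes for $1\le k\le d$.

Let $\mathcal Z$ be the set of cells containing the points $i_t$ and $j_t$. Join two cells of $\mathcal Z$ if a route of some replica passes through both. Condition on the union of the route processes. The replica indices of the routes are then independent and uniform.

Suppose that $\mathcal Z$ is disconnected. If some pair $(i_t,j_t)$ is split between components, its factor in (A.10) is zero. Otherwise, choose one component. Cyclically shift the replica indices of all routes meeting it, together with the rod assignments in its cells. This preserves the conditional law of the variables involved. It multiplies the product by $\omega^k$, where $k\in\{1,\dots,d\}$ is the number of pairs in the component. The conditional expectation is therefore zero. Consequently,

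$$
|\mathrm{cum}(Y_0,\dots,Y_d)|\le(d+1)^d\,\mathrm P(\mathcal Z\text{ is connected}).\tag{A.11}
$$

**The probability of connectivity.** For cells $z$ and $z'$, let $\pi(z,z')$ be the probability that a uniform route through $z$ also passes through $z'$. This function is symmetric. The two cross-sectional coordinates of a route perform independent simple random walks on a cycle of length $L/M$. Thus $\pi(z,z')=O(1/t+M^2/L^2)$ for cells that are $t\ge1$ slabs apart. Since $\pi(z,\cdot)$ sums to one on each slab,

$$
\sum_{z'}\pi(z,z')^2=O(\log L).\tag{A.12}
$$

If $\mathcal Z$ is connected, start from one cell and add routes one at a time, each passing through a cell already reached and at least one new cell. For each added route, record one old cell and all its new cells. Joining consecutive recorded cells along each route gives a spanning tree of $\mathcal Z$.

There are $(2d)^{O(d)}$ possible records. For a fixed record, Mecke's formula gives the expected number of tuples of distinct routes realizing it. This number is a product of one factor $(d+1)\lambda$ for each route and one factor $\pi$ for each tree edge. Points in the same cell can be attached by further edges of weight $\pi(z,z)=1$. Hence

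$$
\mathrm P(\mathcal Z\text{ is connected})\le(d\lambda)^{O(d)}\sum_{\mathcal T}\prod_{\{a,b\}\in\mathcal T}\pi(\mathrm{cell}(a),\mathrm{cell}(b)),
$$

where $\mathcal T$ ranges over the trees on the $2d+2$ labeled points.

Insert this bound into (A.11), square, and apply the Cauchy–Schwarz inequality to the sum over trees. For each tree, fix $i_0$ and sum over all other points, removing leaves one at a time. A cell has $8M^2$ vertices, so (A.12) gives

$$
S_d\le(d\lambda)^{O(d)}\{O(M^2\log L)\}^{2d+1}\le(D\log m)^{O(d)}.
$$

Since $\tau^2p=4\delta^2/p$, the sum in Lemma A.8 is $o(1/\lambda)$ when $C$ is large. The edges in the nonperiodic direction make up a fraction $1/3-o(1)$ of all edges, so Theorem 4 follows. ∎
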